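# Four Inequalities Decide When the Noise Covariances of Generic Linear Systems with Unknown Inputs Are Identifiable Using Autocovariance Least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unknown inputs, autocovariance least-squares (ALS) estimates the noise covariances $Q$ and $R$ from the input-decoupled part of a filter's innovation. It has been claimed that the solution is then never unique. This paper asks how many covariance parameters are actually lost. We consider $n$ states, $p$ outputs, $g\le n$ process noise channels, and $q\le n$ unknown inputs whose feedthrough matrix has rank $q<p$. We give a closed formula for the nullity of the ALS map on symmetric pairs $(Q,R)$. It is exact for generic system matrices and is a lower bound for every strongly detectable system. It follows that four inequalities in $(n,p,q,g)$ decide generic uniqueness. In particular, sufficiently many sensors make $Q$ and $R$ generically identifiable if and only if $g+q\le n$ and $2q\le n$. We also find the generic nullity when one covariance is known.

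## I. Introduction

State estimation under arbitrary unknown inputs is possible for strongly detectable systems [1], and optimal unbiased filters are available for them [2]. These filters require the process and measurement noise covariances $Q$ and $R$, which usually have to be estimated from data.

Without unknown inputs, the question of how many covariance parameters can be recovered goes back to Mehra [3]. His parameter count does not guarantee uniqueness, as was shown when ALS was introduced [4]. Uniqueness conditions and rank tests for a given system were developed further in [5], [6].

Kong, Sukkarieh, Arnold, Chen and Zheng [7] extended ALS to unknown inputs. They concluded that $Q$ and $R$ are never uniquely identifiable by this method, jointly or separately. A subsequent study [8] treats single-step measurement differences when the output matrix has full column rank. It gives necessary conditions for joint identification, and necessary and sufficient conditions for identifying $Q$ when $R$ is known. Kost et al. [9] extend the multi-step method to unknown inputs. They observe that such inputs may reduce the number of identifiable parameters, and propose finding that number by a numerical rank computation. To our knowledge, no formula for it is available.

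We determine this number for generic systems, under the dimension and feedthrough assumptions of Section II. Specifically, we obtain:

1. the nullity of the joint ALS problem (Theorem 1);
2. four inequalities that are necessary and sufficient for generic uniqueness (Corollary 1);
3. the nullities when one covariance is known (Corollary 2).

The results confirm the joint non-uniqueness in [7] when the noise shaping matrix is square. For tall shaping matrices that conclusion can fail, as an explicit example shows.

Counting equations does not give the answer, because certain subspace intersections force null vectors even when equations outnumber unknowns. The main task is to prove that a generic system has no further obstruction. We show by a rank-one perturbation that, whenever the count fails, the ranks of the blocks of every null vector satisfy two exact relations. We then use a dimension argument modeled on Schofield's treatment of general quiver representations [10]. A related static problem, concerning the quadrics that contain a generic arrangement of subspaces, is studied in [11].

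Section II states the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

**Notation.** $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices. A symmetric matrix is *supported* on a subspace if its columns lie in that subspace. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. For integers $r,s$, put $s_+=\max\{s,0\}$ and
$$
T(s)=\frac{s(s+1)}2\ge0,\qquad \varphi(r,s)=T(s)-T(s-r)=rs-\frac{r(r-1)}2 .
$$
For $0\le r\le s$, the matrices of rank $r$ in $\mathbf S^s$ form a manifold of dimension $\varphi(r,s)$. For $r\ge0$ and any $s$,
$$
\varphi(r,s)=s+(s-1)+\dots+(s-r+1)\le T(s_+). \tag{1}
$$

## II. Preliminaries and Problem Statement

Consider the plant
$$
x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k, \tag{2}
$$
with state $x_k\in\mathbf R^n$, output $y_k\in\mathbf R^p$ and arbitrary unknown input $d_k\in\mathbf R^q$. The noises $w_k\in\mathbf R^g$ and $v_k\in\mathbf R^p$ are independent, white, zero-mean and Gaussian, with covariances $Q$ and $R$. The matrices $A,B,C,D,G$ are known. Throughout, $n\ge1$ and
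$$
0\le g\le n,\qquad 0\le q\le n,\qquad \operatorname{rank}D=q,\qquad m:=p-q\ge1. \tag{3}
$$
The first two conditions allow $G$ and $B$ to have full column rank. Under (3), the plant is strongly detectable exactly when its invariant zeros lie in the open unit disc [1].

**Problem 1.** For a generic plant (2) satisfying (3), find the number of independent covariance parameters that ALS leaves undetermined (a) when $Q$ and $R$ are both unknown; (b) when one of them is known.

## III. The Generic Nullity of the ALS Problem

### A. The filter and the null-space equation

For a strongly detectable plant, choose an unbiased stable predictor
$$
\hat x_{k+1}=A\hat x_k+K(y_k-C\hat x_k),\qquad KD=B,\qquad A_c=A-KC\ \text{ Schur stable}.
$$
Choose $\Pi\in\mathbf R^{m\times p}$ with $\ker\Pi=\operatorname{im}D$, and put $\bar C=\Pi C$. The error $\tilde x_k=x_k-\hat x_k$ and the decoupled innovation $\mathcal Y_k=\Pi(y_k-C\hat x_k)$ satisfy
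$$
\tilde x_{k+1}=A_c\tilde x_k+Gw_k-Kv_k,\qquad \mathcal Y_k=\bar C\tilde x_k+\Pi v_k .
$$
The predictor in [7] has this form. There the innovation is multiplied by a gain $L$ with $LD=0$. The result is equivalent to $\mathcal Y_k$ if $\operatorname{rank}L=m$, and is a linear function of $\mathcal Y_k$ in any case.

The stationary autocovariances $\Gamma_j=\mathbb E\,\mathcal Y_{k+j}\mathcal Y_k^{\mathrm T}$ are
$$
\Gamma_0=\bar CP\bar C^{\mathrm T}+\Pi R\Pi^{\mathrm T},\qquad
\Gamma_j=\bar CA_c^{j-1}(A_cP\bar C^{\mathrm T}-KR\Pi^{\mathrm T})\quad(j\ge1),
$$
where $P=A_cPA_c^{\mathrm T}+GQG^{\mathrm T}+KRK^{\mathrm T}$. Fix a window $N\ge n+1$. ALS fits the linear map
$$
\mathcal H:(Q,R)\in\mathbf S^g\times\mathbf S^p\longmapsto(\Gamma_0,\dots,\Gamma_{N-1})
$$
to the sample autocovariances. It determines $T(g)+T(p)-\dim\ker\mathcal H$ parameters.

Define
$$
E=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad F=\begin{bmatrix}A_c\\ \bar C\end{bmatrix},\qquad V=\begin{bmatrix}-K\\ \Pi\end{bmatrix},
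$$
and consider the following equation in symmetric $(P,Q,R)$:
$$
E(P-GQG^{\mathrm T})E^{\mathrm T}=FPF^{\mathrm T}+VRV^{\mathrm T}. \tag{4}
$$
This is a form of the classical description of covariance changes that preserve a spectrum [12, Ch. 8]. Let $\nu^*$ be the smallest dimension of its solution space as $E,F,V,G$ range over *all* matrices of their respective sizes. This minimum is attained generically.

**Lemma 1.** *Every strongly detectable plant satisfies $\dim\ker\mathcal H\ge\nu^*$. A generic plant is strongly detectable and satisfies $\dim\ker\mathcal H=\nu^*$ for every choice of $K,\Pi,N$ as above. The corresponding statements hold if $Q=0$, or $R=0$, is imposed both on $\mathcal H$ and in (4).*

*Proof.* The blocks of (4) are the Lyapunov equation for $P$, the equation $A_cP\bar C^{\mathrm T}=KR\Pi^{\mathrm T}$, and $\Gamma_0=0$. Hence $(P,Q,R)\mapsto(Q,R)$ embeds the solution space in $\ker\mathcal H$. It is onto if $(A_c,\bar C)$ is observable, since $N\ge n+1$.

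Observability is generic because $m\ge1$. The gains satisfying $KD=B$ differ by terms $K_1\Pi$, that is, by output injection. Thus observability does not depend on the gain, and it ensures that a stabilizing gain exists.

It remains to show that $\nu^*$ is attained by plants. The matrix $[E\ V]$ has full row rank, and
$$
\ker[E\ V]=\operatorname{im}\begin{bmatrix}B\\D\end{bmatrix},\qquad F=[E\ V]\begin{bmatrix}A\\C\end{bmatrix}. \tag{5}
$$
These relations determine $(E,F,V)$ from the plant up to a common nonsingular left factor, which does not affect (4). Conversely, for generic $(E,F,V)$ we can solve (5) for $A,B,C,D$, and $D$ is injective because $E$ is. So some plant attains $\nu^*$. Where a given $q\times q$ minor of $D$ is nonzero, a solution $(E,F,V)$ of (5) can be chosen rationally in the plant matrices. Hence generic plants attain $\nu^*$. The argument is unchanged when $Q=0$ or $R=0$ is imposed. ∎

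### B. Joint identification of Q and R

Put $\mu=\min\{m,n\}$ and
$$
\tau_1=2g-n-\mu,\qquad \tau_2=2q-n,\qquad \tau_3=\tau_4=g+q-n.
$$
Let $t_i=(\tau_i)_+$ and $\sigma=t_1+t_2+t_3+t_4$, and define
$$
\nu_0=T(g)+T(q)-\mu(n-q)+\binom{(\mu-q)_+}{2},\qquad \nu_1=\sum_{i=1}^4T(t_i).
$$

**Theorem 1.** *Assume (3) and $N\ge n+1$, and set*
$$
\nu=\begin{cases}\max\{\nu_0,\nu_1\},&\sigma<\mu,\\ \nu_0,&\sigma\ge\mu.\end{cases}
$$
*Then $\dim\ker\mathcal H\ge\nu$ for every strongly detectable plant (2) and every unbiased stable predictor. For a generic plant, equality holds for every such predictor.*

By Lemma 1, we must show that $\nu^*=\nu$. We first make two reductions, and then prove two lower bounds and a matching upper bound.

**Reduction to $m\le n$.** Suppose $m>n$ and the data are generic. Then $V$ is injective, $\operatorname{im}[E\ F]$ has dimension $2n$, and its preimage under $V$ has dimension $n+q$. Equation (4) forces $R$ to be supported on that preimage. It therefore reduces to an equation of the same form with $m=n$.

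Conversely, take generic data with $m=n$. Append zero rows to $E$ and $F$, and replace $V$ by $\operatorname{diag}(V,I)$. This increases $m$ without changing the dimension of the solution space. Thus $\nu^*$ is the same for all $m\ge n$. Until the end of the proof we assume $m=\mu\le n$, and we write $\kappa=m-q$.

**A form with independent coefficients.** For $\xi=(P_1,P_2,Q,R)\in\mathbf S^n\times\mathbf S^n\times\mathbf S^g\times\mathbf S^p$ and $J_1,J_2\in\mathbf R^{n\times n}$, put
$$
\begin{aligned}
M_1&=[E\ \ F\ \ V],& Z_1&=\operatorname{diag}(-P_1,P_2,R),\\
M_2&=[J_1\ \ J_2\ \ G],& Z_2&=\operatorname{diag}(P_1,-P_2,Q).
\end{aligned}
$$
For $M=(M_1,M_2)$, define
$$
\Lambda_M(\xi)=(M_1Z_1M_1^{\mathrm T},\ M_2Z_2M_2^{\mathrm T})\in\mathbf S^{n+m}\oplus\mathbf S^n .
$$
When $J_1=J_2=I$, the equation $\Lambda_M(\xi)=0$ is (4) with $P=P_2$. Nonsingular $J_i$ can be absorbed into $P_i$, $E$ and $F$. Hence $\nu^*$ is also the generic, and smallest, nullity of $\Lambda_M$. The dimension of the domain minus that of the codomain is
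$$
\chi=T(g)+T(q)-m(n-q),\qquad\text{so that}\qquad \nu_0=\chi+\binom{\kappa_+}2 .
$$

**Lemma 2.** *We have $\nu^*\ge\nu_0$. If $\nu^*>\nu_0$, then for generic $M$ the image of $\Lambda_M$ contains neither summand of $\mathbf S^{n+m}\oplus\mathbf S^n$.*

*Proof.* For generic $E,F$, choose coordinates $\mathbf R^{n+m}=\mathbf R^m\oplus\mathbf R^{n-m}\oplus\mathbf R^m$ in which $\operatorname{im}E$ is the sum of the first two spaces and $\operatorname{im}F$ is the sum of the last two. The matrices $FP_2F^{\mathrm T}-EP_1E^{\mathrm T}$ are exactly the symmetric matrices with zero $(1,3)$ block. The $(1,3)$ block of $VRV^{\mathrm T}$ is $V_1RV_3^{\mathrm T}$, where $V_1,V_3\in\mathbf R^{m\times p}$ are generic.

A matrix $Y$ is orthogonal to all $V_1RV_3^{\mathrm T}$ exactly when $V_1^{\mathrm T}YV_3$ is skew-symmetric. Such $Y$ correspond bijectively to the skew-symmetric matrices with columns in $\operatorname{im}V_1^{\mathrm T}\cap\operatorname{im}V_3^{\mathrm T}$. This intersection has dimension $(2m-p)_+=\kappa_+$. The image of the first component of $\Lambda_M$ therefore has codimension $\binom{\kappa_+}2$.

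It follows that $\nu^*=\chi+\operatorname{codim}\operatorname{im}\Lambda_M\ge\nu_0$, with equality if the image contains the second summand. The second component of $\Lambda_M$ is onto. So if the image contains the first summand, it contains the second as well. ∎

**Lemma 3.** *We have $\nu^*\ge T(t_i)$ for each $i$. If $\sigma<m$, then $\nu^*\ge\nu_1$.*

*Proof.* Take $J_1=J_2=I$ and $E,F,V,G$ generic, hence injective. Write $\mathcal G=\operatorname{im}G$ and $\mathcal V=\operatorname{im}V$. A pair $(P_1,P_2)$ extends to a null vector exactly when $P_2-P_1$ is supported on $\mathcal G$ and $EP_1E^{\mathrm T}-FP_2F^{\mathrm T}$ is supported on $\mathcal V$. The extension is unique. Define
$$
\begin{aligned}
\mathcal S_1&=\{z\in\mathcal G:Fz\in E\mathcal G\},&\mathcal S_2&=\{z\in\mathbf R^n:Ez,Fz\in\mathcal V\},\\
\mathcal S_3&=\{z\in\mathcal G:Ez\in\mathcal V\},&\mathcal S_4&=\{z\in\mathcal G:Fz\in\mathcal V\}.
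\end{aligned}
$$
The codimensions of $E\mathcal G$ and $\mathcal V$ are $n+m-g$ and $n-q$. Each $\mathcal S_i$ is the kernel of a generic linear map, so $\dim\mathcal S_i=t_i$. For $X_i$ supported on $\mathcal S_i$, the four pairs
$$
(X_1',X_1),\qquad(X_2,X_2),\qquad(X_3,0),\qquad(0,X_4) \tag{6}
$$
extend to null vectors. Here $X_1'$ is defined by $EX_1'E^{\mathrm T}=FX_1F^{\mathrm T}$ and is supported on $\mathcal G$. This proves the first claim.

Now let $\sigma<m$. It suffices to show that $\mathcal S_1+\mathcal S_2+\mathcal S_4$ is a direct sum. Indeed, if the pairs (6) then sum to zero, their second components give $X_1=X_2=X_4=0$, and hence $X_3=0$.

Since $\tau_1+\tau_2=2\tau_3-m<0$, at most one of $\mathcal S_1,\mathcal S_2$ is nonzero.

- If $t_1>0$, then $t_1-(n-q)=\tau_3-m+g-n<0$. As $\mathcal S_1$ does not depend on $V$, generically $F\mathcal S_1\cap\mathcal V=0$. Thus $\mathcal S_1\cap\mathcal S_4=0$.
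- If $t_2>0$, then $2(t_2+g-n)=\tau_2+2\tau_3-n\le\sigma-n<0$. As $\mathcal S_2$ does not depend on $G$, generically $\mathcal S_2\cap\mathcal G=0$. Thus $\mathcal S_2\cap\mathcal S_4=0$. ∎

The next lemma is the key to the upper bound.

**Lemma 4.** *Suppose that $\Lambda_M$ has the largest possible rank and that its image does not contain the $j$-th summand. Then every $\xi\in\ker\Lambda_M$ satisfies*
$$
\operatorname{rank}Z_j=2\operatorname{rank}(M_jZ_j).
$$

*Proof.* Let $f\in\ker(M_jZ_j)$, and let $u$ be any vector in the codomain of $M_j$. Since $M_jZ_jM_j^{\mathrm T}=0$,
$$
(M_j+\varepsilon uf^{\mathrm T})Z_j(M_j+\varepsilon uf^{\mathrm T})^{\mathrm T}=\varepsilon^2(f^{\mathrm T}Z_jf)\,uu^{\mathrm T}.
$$
This perturbation leaves the other component of $\Lambda_M(\xi)$ equal to zero.

Suppose $f^{\mathrm T}Z_jf\ne0$. Then $uu^{\mathrm T}$, placed in the $j$-th summand, lies in the image of the perturbed map for every $\varepsilon\ne0$. Append it as a column to the matrix of that map. The augmented matrix has rank at most $\operatorname{rank}\Lambda_M$ for $\varepsilon\ne0$, and hence also for $\varepsilon=0$. So $uu^{\mathrm T}$ lies in $\operatorname{im}\Lambda_M$. These matrices span the summand, a contradiction. Therefore $f^{\mathrm T}Z_jf=0$ on $\ker(M_jZ_j)$.

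Modulo its kernel, $Z_j$ is a nondegenerate form on a space of dimension $r=\operatorname{rank}Z_j$. The images of $\operatorname{im}M_j^{\mathrm T}$ and $\ker(M_jZ_j)$ in this space have dimensions $s=\operatorname{rank}(M_jZ_j)$ and $r-s$. The form vanishes on both subspaces, so both dimensions are at most $r/2$. Hence $r=2s$. ∎

For a null vector $\xi$, denote the ranks of $P_1,P_2,Q,R$ by $r_1,r_2,r_Q,r_R$. Put $a=\operatorname{rank}(M_1Z_1)$, $b=\operatorname{rank}(M_2Z_2)$ and
$$
\Psi=\varphi(r_1,n)+\varphi(r_2,n)+\varphi(r_Q,g)+\varphi(r_R,p)-\varphi(a,n+m)-\varphi(b,n). \tag{7}
$$

**Lemma 5.** *Let $\Omega$ be a nonempty open set on which $\dim\ker\Lambda_M=\nu^*$. Then $\nu^*\le\Psi$ for some $M\in\Omega$ and $\xi\in\ker\Lambda_M$.*

*Proof.* The set $\mathcal K=\{(M,\xi):M\in\Omega,\ \Lambda_M(\xi)=0\}$ is a smooth vector bundle of total dimension $\dim\Omega+\nu^*$. Choose a point of $\mathcal K$ that maximizes $r_1+r_2+r_Q+r_R$. By lower semicontinuity, each of these ranks is constant nearby. The differential of the projection $(M,\xi)\mapsto\xi$ at this point therefore has rank at most the sum of the first four terms of (7).

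A tangent vector in the kernel of this differential has the form $((\Delta_1,\Delta_2),0)$, where
$$
\Delta_j(M_jZ_j)^{\mathrm T}+(M_jZ_j)\Delta_j^{\mathrm T}=0,\qquad j=1,2.
$$
As $\Delta_j$ varies, the left side ranges over all symmetric forms that vanish on $(\operatorname{im}M_jZ_j)^\perp$. These spaces have dimensions $\varphi(a,n+m)$ and $\varphi(b,n)$. So the kernel has dimension at most $\dim\Omega-\varphi(a,n+m)-\varphi(b,n)$. Adding the two bounds gives $\dim\Omega+\nu^*\le\dim\Omega+\Psi$. ∎

**Lemma 6.** *Suppose that nonnegative integers satisfy*
$$
2a=r_1+r_2+r_R,\qquad 2b=r_1+r_2+r_Q, \tag{8}
$$
$$
r_1,r_2,r_R\le a\le n+m,\qquad r_1,r_2,r_Q\le b\le n. \tag{9}
$$
*Then $\Psi\le\max\{\nu_0,\nu_1\}$. If $\sigma\ge m$, then $\Psi\le\nu_0$.*

*Proof.* Put $\ell=a+b-r_1-r_2=(r_Q+r_R)/2$.

*Case 1: $\ell\ge m$.* Set $\delta=\ell-m$, $\alpha_i=b-r_i-\delta$ and $c=n-b+\delta$. By (8),
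$$
n-r_i=c+\alpha_i,\qquad n+m-a=c+\alpha_1+\alpha_2,\qquad p-r_R=\alpha_1+\alpha_2-\kappa.
$$
For every integer $s$,
$$
T(s+\alpha_1+\alpha_2)+T(s)-T(s+\alpha_1)-T(s+\alpha_2)=\alpha_1\alpha_2. \tag{10}
$$
Write each term of (7) as a difference of values of $T$, and apply (10) with $s=c$. This gives
$$
\Psi-\chi=\alpha_1\alpha_2-T(\alpha_1+\alpha_2-\kappa)-T(\delta)-\delta(n-b)-T(g-r_Q). \tag{11}
$$
All subtracted terms are nonnegative.

If $\kappa\ge0$, then (10) with $s=-\kappa$ shows that $\alpha_1\alpha_2-T(\alpha_1+\alpha_2-\kappa)\le T(-\kappa)=\binom\kappa2$. Thus $\Psi\le\nu_0$.

If $\kappa<0$, we must show that (11) is nonpositive. This is immediate if $\alpha_1\alpha_2\le0$. If both $\alpha_i$ are positive, then
$$
\alpha_1\alpha_2\le T(\alpha_1+\alpha_2)\le T(\alpha_1+\alpha_2-\kappa).
$$
If both are negative, then $r_i\le b$ gives $|\alpha_i|\le\delta$, and $a\le n+m$ gives $|\alpha_1|+|\alpha_2|\le c$. Hence
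$$
\alpha_1\alpha_2\le\delta c/2\le T(\delta)+\delta(n-b).
$$
So $\Psi\le\nu_0$ throughout Case 1. Note that when $\ell=m$, the argument uses only (8) and $r_1,r_2\le b$.

*Case 2: $\ell<m$.* Put $h=\min\{a,b\}$ and define integers $s_i\ge0$ by
$$
b=h+s_1,\qquad a=h+s_2,\qquad r_2=h-s_3,\qquad r_1=h-s_4. \tag{12}
$$
Then $\sum s_i=\ell$, and (8) becomes
$$
r_Q=\ell+s_1-s_2,\qquad r_R=\ell-s_1+s_2. \tag{13}
$$
Substituting (12) and (13) into (7) gives the polynomial identity
$$
\Psi=\sum_{i=1}^4\varphi(s_i,\tau_i)+2s_1s_2-(h-\ell)(m-\ell). \tag{14}
$$
Here $s_1s_2=0$. Also, $h-\ell$ equals $b-r_Q$ if $a\le b$, and $a-r_R$ otherwise, so $h\ge\ell$. By (1),
$$
\Psi\le\sum_i\varphi(s_i,\tau_i)\le\nu_1 .
$$

Suppose finally that $\sigma\ge m$. While $\sum s_i<m$, some $s_i$ is smaller than $t_i$, and increasing it by one increases $\varphi(s_i,\tau_i)$. Continue until reaching integers $s_i'\ge0$ with $\sum s_i'=m$. Define a new integer tuple from the $s_i'$ by (12) and (13), with $h=\ell=m$, and let $\Psi'$ be its value in (7). By (14),
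$$
\Psi\le\sum_i\varphi(s_i',\tau_i)\le\Psi'.
$$
The new tuple satisfies (8) and $r_1,r_2\le b$. The last sentence of Case 1 gives $\Psi'\le\nu_0$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give $\nu^*\ge\nu\ge\nu_0$, so we may assume $\nu^*>\nu_0$. Choose a nonempty open set $\Omega$ on which $\Lambda_M$ has maximal rank, the conclusion of Lemma 2 holds, and $E,F,V,J_1,J_2,G$ are injective. Take the pair $(M,\xi)$ supplied by Lemma 5.

Lemma 4 applies to both summands and gives (8). Moreover,
$$
a=\operatorname{rank}[EP_1\ \ FP_2\ \ VR],\qquad b=\operatorname{rank}[J_1P_1\ \ J_2P_2\ \ GQ],
$$
so injectivity gives (9). Lemma 6 yields $\nu^*\le\Psi\le\nu$. ∎

**Corollary 1.** *Assume (3) and $N\ge n+1$. For a generic plant, the joint ALS problem has a unique solution if and only if*
$$
g+q\le n,\qquad 2q\le n,\qquad 2g\le n+\mu,\qquad T(g)+T(q)+\binom{(\mu-q)_+}2\le\mu(n-q).
$$
*If any of these fails, the solution is non-unique for every strongly detectable plant of these dimensions. Given $n,q,g$, some number of sensors gives generic uniqueness if and only if the first two inequalities hold, and then $p=n+q$ suffices.*

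*Proof.* By Lemma 3, $\nu=0$ requires all $t_i=0$. In that case $\nu=\max\{\nu_0,0\}$. This proves the first two statements.

For the last, take $\mu=n$. The third inequality is then automatic, and the fourth reads $T(g)+2T(q)\le T(n)$. It follows from $g\le n-q$ and $q\le n-q$, because $T(n)=T(n-q)+T(q)+q(n-q)$ and $q^2\ge T(q)$. ∎

**Remark 1.** Solutions of (4) annihilate the autocovariances at all lags. If the true covariances are positive definite, there is therefore a family of valid covariances, of dimension at least $\nu$, giving the same stationary law of $\mathcal Y$. The lower bound thus applies to any estimator based only on that stationary process.

**Remark 2.** For a plant, $\mathcal S_3=\operatorname{im}G\cap\operatorname{im}B$. The corresponding null vectors exchange process noise entering through $B$ for measurement noise entering through $D$. They exist whenever $G$ is square and $q\ge1$, in agreement with [7]. The proof of [7, Theorem 2] solves an equation with coefficient matrix $G\otimes G$ without checking that the right side lies in its range. This is automatic for nonsingular $G$, but can fail for tall $G$.

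### C. Identification of Q or R when the other is known

**Corollary 2.** *Assume (3) and $N\ge n+1$. The generic nullities of the ALS problems for $Q$ with $R$ known, and for $R$ with $Q$ known, are respectively*
$$
\nu_Q=\max\{T(g)-\varphi(\mu,n),\ T(t_1)\},\qquad \nu_R=\max\{T(q)-m(n-q),\ T(t_2)\}.
$$
*These values are lower bounds for every strongly detectable plant.*

*Proof.* By Lemma 1, it suffices to consider (4) with generic coefficients.

Impose $R=0$. The equation no longer involves $V$, so its generic nullity depends only on $(n,m,g)$, and we may take $q=0$. If $m>n$, then $[E\ F]$ is injective, which forces $P=0$ and $Q=0$, as the formula asserts. If $m\le n$, the matrices $V_1,V_3$ in Lemma 2 are nonsingular, so every solution of (4) already has $R=0$. Theorem 1 with $q=0$, together with the first claim of Lemma 3, gives $\nu_Q$.

Imposing $Q=0$ amounts to taking $g=0$. The same two results give the nullity $\max\{\nu_0,T(t_2)\}$. If $m\le q$, then $\nu_0=T(q)-m(n-q)$. If $m>q$, both $\nu_0$ and $T(q)-m(n-q)$ are at most
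$$
T(q)-q(n-q)=\varphi(q,\tau_2)\le T(t_2).
$$
This gives $\nu_R$ in both cases. ∎

**Remark 3.** A feedthrough of rank $r<q$ can be handled by reducing the order. Choose input coordinates with $D=[D_1\ 0]$. If the last $q-r$ columns of $B$ are independent, choose state coordinates in which they are the last $q-r$ unit vectors. The corresponding states are then arbitrary signals. Delete their equations and regard them as unknown inputs. This gives a plant (2) of order $n'=n-q+r$ with the same noises and outputs. Its matrices consist of disjoint blocks of the original ones, so it is generic if the original plant is generic among those with $\operatorname{rank}D=r$. When $g,q\le n'$, the results above apply to it with $n'$ in place of $n$.

## IV. Examples

First take $n=4$, $p=2$, $q=g=1$ and
$$
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\1&0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\\0\end{bmatrix},\quad
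G=\begin{bmatrix}1\\0\\1\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&0&0&0\\1&0&0&0\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix}.
$$
This plant has no invariant zeros, and its dimensions satisfy Corollary 1. In the filter of [7], choose the input gain $[1\ 0]$ and $L=[0\ e_1]$, where $e_i$ denotes a unit vector. Then $K=[e_1\ e_4]$ and $A_c$ is nilpotent. With $\Pi=[0\ 1]$, after four steps,
$$
\mathcal Y_k=v_{2,k}-v_{2,k-4}-v_{1,k-1}+w_{k-1}+w_{k-3}.
$$
Consequently,
$$
\Gamma_0=2Q+R_{11}+2R_{22},\quad \Gamma_1=-R_{12},\quad \Gamma_2=Q,\quad \Gamma_3=R_{21},\quad \Gamma_4=-R_{22}.
$$
The window $N=5$ determines every entry of $Q$ and $R$, even without imposing symmetry. Thus Theorem 2 and Corollary 1 of [7] do not hold in their stated generality.

Next take $n=10$ and $q=3$. Theorem 1 gives the following generic nullities.

| $g\backslash p$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | $\ge13$ |
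|---|---|---|---|---|---|---|---|---|---|---|
| 7 | 27 | 20 | 13 | 6 | 0 | 0 | 0 | 0 | 0 | 0 |
| 8 | 35 | 28 | 21 | 14 | 8 | 3 | **2** | **2** | **2** | **2** |
| 9 | 44 | 37 | 30 | 23 | 17 | 12 | 8 | **6** | **6** | **6** |
| 10 | 54 | 47 | 40 | 33 | 27 | 22 | 18 | 15 | 13 | 12 |

Bold entries exceed the value $\max\{\nu_0,0\}$ predicted by the equation count. With seven process noise channels, eight sensors identify all 64 covariance parameters. With eight channels, the count predicts uniqueness from ten sensors onward, but two parameters remain undetermined however many sensors are added.

## V. Conclusions

We have found the exact number of covariance parameters that ALS recovers for a generic system with unknown inputs, assuming feedthrough of full column rank, $p>q$ and $g,q\le n$. The nullity is given either by an equation count or by four explicit families of null vectors, and four inequalities decide uniqueness. For a specially structured plant, the formula remains a lower bound on the nullity. It remains open to determine the exact value for prescribed sparsity patterns of the system matrices, and for time-varying systems.
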